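\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Disc}{\operatorname{Disc}}
\title{Private Multicolor Discrepancy and Consensus Fairness\\ without a Trusted Curator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Dupr\'e la Tour recently gave an entry-level $\eps$-differentially private algorithm that splits $m$ goods into $k$ bundles with discrepancy $O(\sqrt n)+\operatorname{polylog}(nm)/\eps$ for $n$ agents. The algorithm is run by a curator who sees every valuation. We prove that this additive guarantee is impossible without the curator. Suppose that $k$ and $1/\eps\ge1$ are at most polynomial in $n$, and that $m$ is a sufficiently large polynomial in $n$. Then every protocol whose transcript satisfies pure entry-level $\eps$-privacy has discrepancy $\Omega(\sqrt n/(\eps\log^3n))$, however many rounds it uses. A protocol with $\lceil\log_2k\rceil$ rounds matches this up to logarithmic factors.

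The hard utilities are binary, so the bound also applies to consensus envy-freeness. It holds even if no good is valued by two agents. On those instances a curator achieves $O(\log n/\eps)$, which gives an exponential separation for constant $\eps$. Finally, for two bundles and $\eps\le1$, we show that even a curator must incur discrepancy $\Omega(\sqrt n)$ on some instances whose optimum is at most one.
\end{abstract}

\section{Introduction}
A consensus division splits indivisible goods into bundles that all agents consider nearly equal. Publishing such a division leaks information about the agents' preferences. To limit the leak, Manurangsi and Suksompong \cite{MS25} introduced fair division under \emph{entry-level} differential privacy, which hides the value of any one good to any one agent.

Dupr\'e la Tour \cite{DlT26} showed that this protection is cheap. For $n$ agents with additive utilities, both multicolor discrepancy and the number of deletions needed for consensus envy-freeness can be kept to
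\begin{equation}\label{eq:central}
 O\!\left(\sqrt n+\frac{\log^2m}{\eps}\log\frac{nkm}{\beta}\right)
\end{equation}
with probability $1-\beta$. The first term is necessary without privacy \cite{MM26}, so privacy costs only an additive term.

The algorithm behind \eqref{eq:central} needs a trusted curator to collect the valuations. The algorithm of \cite[Theorem~16]{DlT26} for ordinary envy-freeness over a public alphabet does not. Each of its noisy counts concerns one agent, who can publish it herself, and the whole sequence of counts is private. Can \eqref{eq:central} also be achieved by such a \emph{local} protocol? The discrepancy sampler of \cite{DlT26} suggests that it might, since its weights are products with one factor per agent. We show that it cannot.

\paragraph{The two costs multiply.}
Let $k$ and $1/\eps$ be at most polynomial in $n$, with $\eps\le1$. Given sufficiently many goods, every local protocol has discrepancy $\Omega(\sqrt n/(\eps\log^3n))$ on binary utilities. For constant $k$, the bound improves to $\Omega(\sqrt{n/\log n}/\eps)$ (Theorem~\ref{thm:lower}). The number and length of the messages are unrestricted. The earlier lower bounds that apply to local protocols are $\Omega(\sqrt n)$ \cite{MM26} and, for $k=n$, $\Omega(\log n/\eps)$ \cite[Theorem~20]{DlT26}. Up to logarithms, we replace their sum by their product, and Theorem~\ref{thm:upper} attains the product. For example, at $k=n$, $\eps=n^{-1/2}$ and $m=n^3$, a curator achieves $O(\sqrt n\log^3n)$, while local protocols need $\Omega(n/\log^3n)$.

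\paragraph{Agents with disjoint interests.}
With polynomially more goods, the lower bound holds even when each good is valued by at most one agent. Without privacy, these instances have discrepancy at most one: every agent splits her own goods evenly. A curator achieves $O(\log(nk)/\eps)$ on them (Theorem~\ref{thm:disjoint}). The two models therefore differ exponentially already at $\eps=1$.

\paragraph{A limit on the curator.}
One might then hope to replace $\sqrt n$ in \eqref{eq:central} by the optimal discrepancy of the instance. Theorem~\ref{thm:instance} rules this out for two bundles.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Model&Profiles&Upper bound&Lower bound\\
\midrule
Curator&Binary&$O(\sqrt n+\log^3n/\eps)$ \cite{DlT26}&$\Omega(\sqrt n+\log n/\eps)$ \cite{MM26,DlT26}\\
Curator&Disjoint&$O(\log n/\eps)$ (Thm.~\ref{thm:disjoint})&\\
Local&Either&$O(\sqrt n\log^3n/\eps)$ (Thm.~\ref{thm:upper})&$\Omega(\sqrt n/(\eps\log^3n))$ (Thm.~\ref{thm:lower})\\
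\bottomrule
\end{tabular}
\caption{Deletions needed for consensus envy-freeness with $k=n$ and failure probability $1/100$. Here $\eps\le1$ and $n^6/\eps^4\le m\le n^{O(1)}$.}
\end{table}

\subsection{Technical overview}
\paragraph{From discrepancy to second moments.}
Draw all utilities independently and pair up the agents. Let $u_i$ be the difference between the two rows of pair $i$. Given a transcript, the $u_i$ remain independent. If the output is fair and $\sigma$ is the difference of the indicators of two bundles, then the posterior second moment of $u_i\cdot\sigma$ is small for most $i$. For a fixed $\sigma$ this is unlikely, because posterior moments are martingales. The difficulty is that the protocol may choose among exponentially many $\sigma$, after arbitrarily long interaction.

\paragraph{Few colors.}
Suppose that an agent values $\mu$ goods in a typical bundle, so that a random partition has error about $\sqrt\mu$. Privacy bounds the norm of each normalized second-moment matrix by $O(k\eps^2\mu)$. Only one matrix changes at each turn. Lieb's concavity theorem then shows that their sum has no small eigenvalue unless $k\eps^2\mu$ is nearly as large as $n$.

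\paragraph{Many colors.}
That argument is useless at $k=n$. To remove the factor $k$, we use the sparsity of $\sigma$. We approximate its second moments from a few sampled coordinates, and take a union bound over the samples instead of over $\sigma$. One sample size is not enough. Each time a martingale doubles, we follow it with a sample half as large, so the union bound becomes cheaper as the increments grow. The rare large correlations, which sampling handles badly, are controlled over the whole run by Doob's inequality.

\subsection{Related work}
McGregor et al.\ \cite{MMPRTV10} proved two-party lower bounds by observing that inputs conditioned on a private transcript are independent Santha--Vazirani sources. We start from that observation. The same bound on posterior odds drives \cite[Theorem~20]{DlT26}.

The rate $\sqrt n/\eps$ is familiar from locally private summation \cite{BNO08,CSS12}, where the queried quantity is spread over $n$ parties. Here each constraint belongs to one agent, who can report its value for any given signing with error $O(1/\eps)$. The obstacle is finding a signing that suits everyone. The closest search lower bound we know is that of Dagan, Kur and Shamir \cite{DKS19}. They show that finding a vector nearly orthogonal to $d-1$ random vectors in $\mathbb R^d$ takes $\Omega(d^2)$ bits of one-way communication.

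Our use of Lieb's theorem \cite{Lie73} is modeled on Tropp's matrix martingale bounds \cite{Tro11}. Sampling coordinates at several scales is a form of Maurey's method, which we take from proofs of restricted isometry for independent rows \cite{RV08,HR16}. The protocol in Section~\ref{sec:upper} combines the binary tree mechanism \cite{DNPR10,CSS11}, interval refinement as in \cite{AG21}, and the walk of \cite{LM12}. Theorem~\ref{thm:instance} parallels the computational gap between discrepancy $0$ and $\Omega(\sqrt n)$ in \cite{CNN11}, which also uses Hadamard matrices.

\section{Preliminaries}
Logarithms are natural unless a base is shown, $(x)_+=\max\{x,0\}$, and $C$ stands for a universal constant whose value may change. We assume $0<\eps\le1$ throughout.

\subsection{Discrepancy and fairness}
A profile $V\in[0,1]^{n\times m}$ has rows $v_1,\dots,v_n$, viewed as additive valuations. For a partition $A=(A_1,\dots,A_k)$ of $[m]$, put
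\[
 \Disc_k(V,A)=\max_{i,j,l}\bigl(v_i(A_j)-v_i(A_l)\bigr).
\]
The partition is \emph{consensus EF$c$} if, for all $i,j,l$, deleting some set of at most $c$ goods from $A_j$ leaves it worth at most $v_i(A_l)$ to agent $i$. For binary profiles this is equivalent to $\Disc_k(V,A)\le c$. A profile is \emph{disjoint} if it is binary and each column contains at most one $1$.

\subsection{Differential privacy}
A random output is \emph{$\eps$-DP} if changing one entry of $V$ changes the probability of any event by a factor of at most $e^\eps$. We use the Laplace mechanism, the exponential mechanism and composition in their standard forms \cite{DR14}.

A \emph{local protocol} runs for an arbitrary finite number $T$ of turns. At each turn, the earlier messages determine a speaker, who is either an agent or a coordinator with no input. The speaker publishes a message computed from the earlier messages, her own row and her own coins. Messages may lie in any standard Borel space. The output is a function of the transcript, and the protocol is \emph{$\eps$-private} if the transcript is $\eps$-DP. This guarantee is information-theoretic. It does not cover simulating a curator under computational or honest-majority assumptions.

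We use the standard product property of protocols. If the rows are independent, they remain independent given any prefix of the transcript, and a message changes only the posterior of its sender's row.

\section{Lower bound for local protocols}
\begin{theorem}[Local lower bound]\label{thm:lower}
There is a universal constant $C$ with the following property. Let $n,k\ge2$, put
\[
 \Gamma=\min\bigl\{k\log(nk/\eps),\ \log^6(nk/\eps)\bigr\},
\]
and assume $n\ge C\Gamma$. Suppose that an $\eps$-private local protocol achieves $\Disc_k\le c$ with probability at least $2/3$, either
\begin{enumerate}
\item[(i)] on every binary profile, where $m\ge nk/\eps^2$, or
\item[(ii)] on every disjoint profile, where $m\ge n^4k^2/\eps^4$.
\end{enumerate}
Then
\[
 c\ge\frac1{C\eps}\sqrt{\frac n\Gamma}.
\]
The same bound holds for consensus EF$c$.
\end{theorem}

Fix such a protocol, an integer $q\le m$ and $0<p\le1/2$. We choose $q$ and $p$ at the end. Write
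\[
 N=\lfloor n/2\rfloor,\qquad \mu=pq/k,\qquad L=\log(nq),
\]
and assume throughout this section that $\eps^2\mu\ge1000$. The entries $v_i(g)$ with $i\le2N$ and $g\le q$ are independent Bernoulli$(p)$ variables. All other entries are zero, and we discard the goods outside $[q]$ from every bundle.

\subsection{Posteriors and their second moments}
Call a law $\nu$ on $\{0,1\}^q$ \emph{tame} if, whenever $v_g=0$,
\[
 e^{-\eps}p\,\nu(v)\le(1-p)\,\nu(v+\one_{\{g\}})\le e^{\eps}p\,\nu(v).
\]
The tame laws form a closed convex set. Under a tame law, the probability $\theta$ that $v_g=1$, given any other coordinates, satisfies
\begin{equation}\label{eq:theta}
 |\theta-p|\le2\eps p,\qquad p/3\le\theta\le\min\{3p,3/4\}.
\end{equation}
Revealing coordinates in order shows that $v(U)$ is stochastically between $\operatorname{Bin}(|U|,p/3)$ and $\operatorname{Bin}(|U|,\min\{3p,1\})$.

\begin{lemma}[Continuous posteriors]\label{lem:post}
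The transcript can be realized on a filtered probability space with continuous martingales $(\nu_{i,t})_{0\le t\le T}$, $i\le2N$, taking values in the tame laws. At integer times, $\bigotimes_i\nu_{i,t}$ is the posterior of the profile. On each interval $[r-1,r]$, only the martingale of the $r$th speaker can change.
\end{lemma}
\begin{proof}
At integer times, the product property gives the factorization, and privacy and Bayes' rule make every factor tame. Generate the transcript from its marginal law, writing message $r$ as a measurable function of the earlier messages and the increment of a Brownian motion over $[r-1,r]$. Let $(\mathcal F_t)$ be the Brownian filtration and set $\nu_{i,t}=\E[\nu_{i,T}\mid\mathcal F_t]$. By the tower property, this agrees with the posterior at integer times. It is continuous, as a martingale of a Brownian filtration, and tame by convexity. The event that $i$ is not the $r$th speaker lies in $\mathcal F_{r-1}$. On it $\nu_{i,r}=\nu_{i,r-1}$, so $\nu_{i,t}$ is constant on $[r-1,r]$.
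\end{proof}

Let $v,v'$ be independent with tame laws, and put $u=v-v'$. Define the symmetric matrix $Y$ by $Y(g,h)=\E[u_gu_h]$ for $g\ne h$ and $Y(g,g)=0$. For a vector $\sigma\in\{-1,0,1\}^q$ with $a\ge1$ nonzero coordinates, define $\lambda=pa$ and the \emph{score}
\[
 S=6+\sigma^{\mathsf T}Y\sigma/\lambda.
\]

\begin{lemma}[Second moments]\label{lem:moments}
If $\lambda\ge1$, then the following hold, where $g\in[q]$ is arbitrary.
\begin{enumerate}
\item[(a)] $0\preceq6I+Y/p\preceq(18+32\eps^2pq)I$ and $0\le S\le18+32\eps^2\lambda$.
\item[(b)] $\sum_h\bigl(|Y(g,h)|-16\eps^2p^2\bigr)_+^2\le96\eps^2p^3$.
\item[(c)] $\bigl|\sum_h\sigma_hY(g,h)\bigr|\le6\eps p\sqrt{\lambda(S+1)}$.
\item[(d)] With $\delta=\Prob[|u\cdot\sigma|>2c]$, we have $S\le6-\frac16+4c^2/\lambda+32\eps^2\lambda\delta+C\sqrt\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply \eqref{eq:theta} given all other coordinates of $v$ and $v'$, and average. Given any other coordinates of $u$, the mean of $u_g$ is then at most $4\eps p$ in absolute value, and its second moment lies in $[p/6,6p]$. In particular,
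\begin{equation}\label{eq:score}
 \E(u\cdot\sigma)^2/\lambda\le S\le\E(u\cdot\sigma)^2/\lambda+6-\tfrac16.
\end{equation}
Write $u=b+z$, where $b_g=\E[u_g\mid u_1,\dots,u_{g-1}]$. Then $|b_g|\le4\eps p$. The $z_g$ are martingale differences with $|z_g|\le2$ and conditional variance at most $6p$.

For every $x\in\mathbb R^q$, this gives $\E(u\cdot x)^2\le32\eps^2p^2\|x\|_1^2+12p\|x\|_2^2$. Since $\E[uu^{\mathsf T}]-Y$ is diagonal with entries in $[0,6p]$, part (a) follows.

Let $f=\E[u_g\mid(u_h)_{h\ne g}]$, so that $|f|\le4\eps p$. For $h\ne g$,
\[
 Y(g,h)=\E[fu_h]=\E[fb_h]+\E[fz_h].
\]
The first term is at most $16\eps^2p^2$ in absolute value. The $z_h$ are orthogonal, so Bessel's inequality gives $\sum_h(\E[fz_h])^2\le6p\,\E f^2\le96\eps^2p^3$. This proves (b).

The left side of (c) equals $|\E[f(u\cdot\sigma-\sigma_gu_g)]|$. By \eqref{eq:score}, it is at most $4\eps p(\sqrt{\lambda S}+1)$, which proves (c).

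For (d), let $M$ be a partial sum of $z\cdot\sigma$. Adding the next nonzero term increases its fourth moment by at most $6p\,\E[6M^2+8|M|+4]\le Cp\lambda$. Hence $\E(z\cdot\sigma)^4\le C\lambda^2$. On the event $|u\cdot\sigma|>2c$, use $(u\cdot\sigma)^2\le32\eps^2\lambda^2+2(z\cdot\sigma)^2$ and Cauchy--Schwarz. We get $\E(u\cdot\sigma)^2\le4c^2+32\eps^2\lambda^2\delta+C\lambda\sqrt\delta$, and \eqref{eq:score} gives (d).
\end{proof}

For $i\in[N]$, let $Y_i(t)$ and $S_i(t)$ be the matrix and score of the laws $\nu_{2i-1,t}$ and $\nu_{2i,t}$. They are bilinear in these laws, and only one law moves in each turn. They are therefore continuous martingales, with $Y_i(0)=0$ and $S_i(0)=6$.

Call a partition \emph{even} if all its bundles have size between $q/(360k)$ and $360q/k$. Let $\mathcal G$ be the event that every even partition has two distinct bundles $A_j,A_l$ for which the scores of $\sigma=\one_{A_j}-\one_{A_l}$ satisfy
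\begin{equation}\label{eq:goal}
 \sum_{i=1}^NS_i(T)\ge\Bigl(6-\frac1{12}\Bigr)N.
\end{equation}
For any two bundles of an even partition, we have
\begin{equation}\label{eq:lambda}
 \lambda\ge\mu/180\ge1,\qquad\eps^2\lambda\le d:=720\eps^2\mu.
\end{equation}
We give two sufficient conditions for $\mathcal G$ to be likely. In both, $\kappa>0$ is a sufficiently small universal constant.

\subsection{A spectral bound for few colors}
\begin{lemma}[Few colors]\label{lem:few}
If $\eps^2\mu\le\kappa n/(kL)$, then $\Prob[\mathcal G]\ge0.9$.
\end{lemma}
\begin{proof}
Put $X_i(t)=6I+Y_i(t)/p$ and $\theta=1/(6600k\eps^2\mu)$. Lemma~\ref{lem:moments}(a) gives $0\preceq\theta X_i(t)\preceq I/200$. Lieb's theorem \cite{Lie73} states that $Z\mapsto\operatorname{tr}\exp(H+\log Z)$ is concave on positive definite matrices, for each symmetric $H$. At most one $X_i$ changes in a turn, and its index is known beforehand. By Jensen's inequality,
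\[
 \Psi_r=\operatorname{tr}\exp\Bigl(\sum_i\log\bigl(I-\theta X_i(r)\bigr)\Bigr),\qquad r=0,\dots,T,
\]
is a supermartingale. With probability at least $0.9$, we thus have $\Psi_T\le10\Psi_0\le10qe^{-6\theta N}$. Since $\log(1-x)\ge-1.005x$ on $[0,1/200]$, this implies
\[
 1.005\sum_iX_i(T)\succeq\bigl(6N-\theta^{-1}\log(10q)\bigr)I\succeq5.98N\,I
\]
for small $\kappa$. As $S_i(T)=\sigma^{\mathsf T}X_i(T)\sigma/\|\sigma\|_2^2$, inequality \eqref{eq:goal} holds for every nonzero $\sigma$.
\end{proof}

\subsection{Sampling at several scales}
The next lemma estimates the mean entry of a matrix whose row means are much smaller than its entries.

\begin{lemma}[Sampling a submatrix]\label{lem:sample}
Let $M$ be a symmetric $a\times a$ matrix with entries in $[-K,K]$, row means in $[-\rho,\rho]$, and mean entry $\overline M$. Draw indices $g_1,\dots,g_s,h_1,\dots,h_s$ independently and uniformly. Let $\ell>0$ and $\zeta=\sqrt{2\ell/s}$. With probability at least $1-(2a+4)e^{-\ell}$,
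\[
 \Bigl|s^{-2}\sum_{x,y}M(g_x,h_y)-\overline M\Bigr|\le2\rho\zeta+K\zeta^2.
\]
\end{lemma}
\begin{proof}
Put $\widehat r(g)=s^{-1}\sum_yM(g,h_y)$ and use Hoeffding's inequality three times. Except with probability $2ae^{-\ell}$, every $|\widehat r(g)|$ is at most $\rho+K\zeta$. By symmetry, the mean of $\widehat r$ is an average of $s$ random row means. It is within $\rho\zeta$ of $\overline M$, except with probability $2e^{-\ell}$. Finally, fix $h_1,\dots,h_s$ with these properties. Then $s^{-1}\sum_x\widehat r(g_x)$ is within $(\rho+K\zeta)\zeta$ of the mean of $\widehat r$, except with probability $2e^{-\ell}$.
\end{proof}

\begin{lemma}[Any number of colors]\label{lem:many}
If $\eps^2\mu\le\kappa n/L^6$, then $\Prob[\mathcal G]\ge0.7$.
\end{lemma}
\begin{proof}
Set $\eta=\gamma/L$ for a small universal constant $\gamma$. We choose $\gamma$ first and $\kappa$ second, and the constants $C$ depend on neither. Since $\kappa n\ge1000$, we may assume $L\ge1/\gamma$ and $1\le d\le n$.

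Let $J$ be the least integer with $2^J\ge400d$, so that $J\le CL$. Let $\ell=C_0L$, where the universal constant $C_0$ is fixed in Step~2. For $3\le j\le J$, put
\[
 s_j=\left\lceil\frac{d\ell}{\eta^22^j}\right\rceil\le\frac{2d\ell}{\eta^22^j}.
\]
A \emph{sketch at scale $j$} consists of an integer $a\in[q]$ and two lists $(g_x,\alpha_x)_{x\le s_j}$ and $(h_y,\alpha'_y)_{y\le s_j}$ of goods with signs. There are at most $(2q)^{3s_j}$ such sketches. A fixed sketch defines continuous martingales
\[
 \widehat S_i^j(t)=6+\frac{a}{ps_j^2}\sum_{x,y}\alpha_x\alpha'_y\,Y_i(t)(g_x,h_y).
\]
Given one sketch at each scale, set $\tau_{i2}=0$ and, for $3\le j\le J$,
\[
 \tau_{ij}=T\wedge\inf\bigl\{t:|\widehat S_i^l(t)|\ge2^l\text{ for some }j\le l\le J\bigr\}.
\]
These stopping times are nondecreasing in $j$. By continuity, $|\widehat S_i^j|\le2^j$ up to time $\tau_{ij}$. Write
\[
 \Delta_{ij}=\widehat S_i^j(\tau_{ij})-\widehat S_i^j(\tau_{i,j-1}),\qquad I_j=\{i:\tau_{i,j-1}<T\}.
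\]

\emph{Step 1: three events that do not depend on a partition.}
Each of the following events has probability at least $0.9$.

The first controls large correlations. Let
\[
 W_i(g,h)=\sup_t\bigl(|Y_i(t)(g,h)|-16\eps^2p^2\bigr)_+.
\]
The expression under the supremum is a nonnegative submartingale. Doob's $L^2$ inequality, Lemma~\ref{lem:moments}(b) and Markov's inequality give the event
\begin{equation}\label{eq:heavy}
 \sum_{i,g,h}W_i(g,h)^2\le3840\,Nq\eps^2p^3.
\end{equation}

The second limits the number of relevant times. For each $i$, place a \emph{checkpoint} at time zero, and another whenever $Y_i$ reaches Frobenius distance $\eta/q^2$ from its value at the previous one. The increments between checkpoints are orthogonal, and $\|Y_i(T)\|_F^2\le q^2$. The expected number of later checkpoints for $i$ is thus at most $q^6/\eta^2$. Our second event is that there are at most $N+10Nq^6/\eta^2$ checkpoints in total.

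The third controls all sketches at once. Fix the sketches and a scale $j$, and put $\theta=\eta2^{-j}$. The processes
\[
 1-\theta\bigl(\widehat S_i^j(t\wedge\tau_{ij})-\widehat S_i^j(t\wedge\tau_{i,j-1})\bigr),\qquad i\in[N],
\]
are martingales with values in $[1/2,3/2]$. At most one of them, known in advance, moves in each turn. Their product is therefore a martingale, and $\E\prod_i(1-\theta\Delta_{ij})=1$.

This product involves only the sketches at scales $j-1$ and above. The sizes $s_l$ decrease geometrically, so there are at most $\exp(CdL^2/(\eta^22^j))$ choices for those sketches. By Markov's inequality and a union bound, with probability at least $0.9$,
\[
 \sum_i\log(1-\theta\Delta_{ij})\le\frac{CdL^2}{\eta^22^j}+\log(10J)\le\frac{CdL^2}{\eta^22^j}
\]
for all scales and all sketches. We have $|\Delta_{ij}|\le2^{j+1}$, and $\Delta_{ij}=0$ outside $I_j$. Using $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, we obtain
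\begin{equation}\label{eq:increments}
 \sum_i\Delta_{ij}\ge-4\eta2^j|I_j|-CdL^2/\eta^3.
\end{equation}

Fix an outcome in all three events, and any even partition. We find two bundles that satisfy \eqref{eq:goal}.

\emph{Step 2: choose the bundles and their sketches.}
Take the two bundles for which $\sum_i\sum_{g\in A_j}\sum_hW_i(g,h)^2$ is smallest. Together they carry at most a fraction $2/k$ of the sum in \eqref{eq:heavy}. Let $\sigma$ be the difference of their indicators, let $U$ be its support, and let $a=|U|$. Define matrices on $U\times U$ by
\[
 B_i(t)(g,h)=\frac ap\,\sigma_g\sigma_hY_i(t)(g,h).
\]
The mean entry of $B_i(t)$ is $S_i(t)-6$. Put $K=d/\eta\ge32d$. Write $B_i(t)=M_i(t)+H_i(t)$, where $M_i(t)$ is obtained by clipping each entry to $[-K,K]$.

For real $x$, we have $(|x|-K)_+\le\frac2K(|x|-16\eps^2\lambda)_+^2$, because $16\eps^2\lambda\le K/2$. This has two consequences. First, by Lemma~\ref{lem:moments}(b), every row of $H_i(t)$ has mean absolute value at most $192\eps^2\lambda/K\le192\eta$. Lemma~\ref{lem:moments}(c) then bounds the absolute row means of $M_i(t)$ by $C\sqrt{d(S_i(t)+1)}$. Second, at all times,
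\[
 |H_i(t)(g,h)|\le H_i^*(g,h):=\frac2K\Bigl(\frac apW_i(g,h)\Bigr)^2.
\]
By our choice of bundles, the mean entries of the $H_i^*$ sum to at most $CN\eps^2\mu/K\le C\eta N$.

At each scale, sample the goods of the sketch uniformly and independently from $U$, and take their signs from $\sigma$. Apply Lemma~\ref{lem:sample} to $M_i(t)$ at every checkpoint and every scale. Since $\zeta^2\le2\eta^22^j/d$, the error bound at scale $j$ is
\[
 C\eta\sqrt{(S_i(t)+1)2^j}+2\eta2^j\le C\eta\bigl(S_i(t)+2^j\bigr).
\]
As $\eta\ge L^{-2}$, there are at most $e^{CL}$ applications. For large $C_0$, they all succeed with probability greater than $1/2$.

Let $e_{ij}$ be the mean of $H_i^*$ over the pairs sampled at scale $j$, and put $e_i=\sum_je_{ij}$ and $E=\sum_ie_i$. By Markov's inequality, $E\le CJ\eta N$ with probability at least $1/2$. Fix sketches with both properties.

Between checkpoints, entries of $B_i$ move by at most $\eta$, since $a/p\le q^2$. Combining the errors gives, for all $i,j,t$,
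\begin{equation}\label{eq:approx}
 |\widehat S_i^j(t)-S_i(t)|\le C_1\eta\bigl(S_i(t)+2^j\bigr)+e_{ij},\qquad E\le C\gamma N,
\end{equation}
with $C_1$ universal. We may assume $C_1\eta\le1/4$. These sketches depend on the outcome, but \eqref{eq:increments} applies because it holds for all sketches.

\emph{Step 3: sum over the scales.}
Let $\Phi_j=\sum_iS_i(\tau_{ij})$, so that $\Phi_2=6N$. For $t\le\tau_{ij}$, inequality \eqref{eq:approx} gives $S_i(t)\le2^{j+1}+2e_{ij}$. The error in \eqref{eq:approx} is then at most $C\eta2^j+2e_{ij}$. Applying this at both ends of each increment in \eqref{eq:increments} yields
\[
 \Phi_j-\Phi_{j-1}\ge-C\eta2^j|I_j|-4\sum_ie_{ij}-CdL^2/\eta^3.
\]
If $j\ge4$ and $i\in I_j$, then $|\widehat S_i^l(\tau_{i,j-1})|\ge2^l$ for some $l\ge j-1$. By \eqref{eq:approx}, this forces $2^j\le4(S_i(\tau_{i,j-1})+e_i)$. The same inequality holds for $j=3$, since $S_i(0)=6$. Scores are nonnegative, so $2^j|I_j|\le4(\Phi_{j-1}+E)$. Consequently,
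\[
 \Phi_j\ge(1-C\eta)\Phi_{j-1}-C\eta E-4\sum_ie_{ij}-CdL^2/\eta^3.
\]
Iterating over at most $CL$ scales gives $\Phi_J\ge6N-C\gamma N-CdL^6/\gamma^3$.

It remains to pass from $\tau_{iJ}$ to $T$. By Lemma~\ref{lem:moments}(a), scores never exceed $50d\le2^J/8$. If $\tau_{iJ}<T$, then \eqref{eq:approx} forces $e_{iJ}\ge2^J/2\ge S_i(\tau_{iJ})$. Therefore
\[
 \sum_iS_i(T)\ge\Phi_J-E\ge6N-C\gamma N-C\kappa N/\gamma^3.
\]
Choosing $\gamma$ and then $\kappa$ small enough proves \eqref{eq:goal}.
\end{proof}

\subsection{From scores to discrepancy}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: choose the distribution.}
Put $\mu_*=\kappa n/(2\cdot5^6\eps^2\Gamma)$. In case (i), take $p=1/2$ and $q=\lceil2k\mu_*\rceil$. In case (ii), take $q=\lceil5n^2k^2\mu_*^2\rceil$ and $p=k\mu_*/q$. In both cases, $q\le m$, $\mu_*\le\mu\le2\mu_*$ and $L\le5\log(nk/\eps)$. If the constant in $n\ge C\Gamma$ is large, then
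\[
 1000\le\eps^2\mu\le\kappa n/\min\{kL,L^6\}.
\]
Lemma~\ref{lem:few} or Lemma~\ref{lem:many} now gives $\Prob[\mathcal G]\ge0.7$.

In case (ii), the profile fails to be disjoint with probability at most $qn^2p^2/2\le0.1$. In either case, the protocol thus succeeds on the random profile with probability at least $1/2$. With probability at least $1/3$, its success probability given the transcript is then at least $1/4$. Fix such a transcript in $\mathcal G$, with output $A$. All remaining probabilities are conditional on this transcript. Suppose for a contradiction that $c\le\sqrt\mu/200$.

\emph{Step 2: the output is even.}
Let $A_+$ and $A_-$ be a largest and a smallest bundle. Since $p|A_+|\ge\mu\ge1000$, binomial domination and Chebyshev's inequality give $v_1(A_+)\ge p|A_+|/6$ with probability at least $0.9$. Markov's inequality gives $v_1(A_-)\le30p|A_-|$ with probability at least $0.9$. Some profile satisfies both inequalities and has discrepancy at most $c\le p|A_+|/12$. Hence $|A_+|\le360|A_-|$, and $A$ is even.

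\emph{Step 3: compare the scores.}
Take $\sigma$ as in \eqref{eq:goal}, and let $\delta_i=\Prob[|(v_{2i-1}-v_{2i})\cdot\sigma|>2c]$. These $N$ events are independent, and success excludes all of them. Thus $\prod_i(1-\delta_i)\ge1/4$, which gives $\sum_i\delta_i\le2$ and $\sum_i\sqrt{\delta_i}\le\sqrt{2N}$. By Lemma~\ref{lem:moments}(d) and \eqref{eq:lambda},
\[
 \sum_iS_i(T)\le\Bigl(6-\frac16+\frac{720}{200^2}\Bigr)N+64d+C\sqrt N.
\]
Since $d\le720\kappa n$ and $n$ is large, this contradicts \eqref{eq:goal}. Hence $c>\sqrt{\mu_*}/200$. All profiles used are binary, so the bound also holds for consensus EF$c$.
\end{proof}

\section{Upper bounds}\label{sec:upper}
In this section, $2\le k\le m$ and $0<\beta<1/2$. We make no claims about running time.

\begin{theorem}[A nearly optimal local protocol]\label{thm:upper}
There is an $\eps$-private local protocol, with $\lceil\log_2k\rceil$ rounds of simultaneous messages from the agents, that achieves
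\[
 \Disc_k(V,A)\le\frac{C\sqrt n}{\eps}\log^3\frac{nm}\beta
\]
with probability at least $1-\beta$ on every $V\in[0,1]^{n\times m}$.
\end{theorem}

\begin{theorem}[Disjoint profiles with a curator]\label{thm:disjoint}
There is an algorithm that is $\eps$-DP on all of $[0,1]^{n\times m}$ and achieves $\Disc_k\le C\log(nk/\beta)/\eps$ with probability at least $1-\beta$ on every disjoint profile.
\end{theorem}

Both proofs use the recursion of \cite{DS03} with the privacy schedule of \cite[Lemma~9 and Proposition~10]{DlT26}. We recall the argument to check that it preserves locality.

\begin{lemma}[Recursive splitting]\label{lem:split}
Suppose that, for all public $U\subseteq[m]$, $\alpha\in(0,1)$ and $0<\eps_0\le1$, an $\eps_0$-DP procedure reads only the columns in $U$ and returns $W\subseteq U$. Suppose that on input $V$, with probability at least $1-\beta/k$, it satisfies $|v_i(W)-\alpha v_i(U)|\le E/\eps_0$ for all $i$. Then its recursive use is $\eps$-DP and achieves $\Disc_k\le96E/\eps$ on $V$ with probability at least $1-\beta$. If the procedure is an $\eps_0$-private local protocol with one round, the result is an $\eps$-private local protocol with $\lceil\log_2k\rceil$ rounds.
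\end{lemma}
\begin{proof}
Split a set intended for $t\ge2$ bundles using $\alpha=\lfloor t/2\rfloor/t$ and $\eps_0=\eps/(4\sqrt t)$. Along a branch, $t$ shrinks by a factor of at least $3/2$, so $\sum t^{-1/2}<4$. Given the transcript, each good is read along one branch only. Composition therefore makes the whole transcript $\eps$-DP. If all $k-1$ splits succeed, each changes the value per intended bundle by at most $(3/t)\cdot4E\sqrt t/\eps$. Every bundle is then within $48E/\eps$ of an equal share. Splits at the same depth run in parallel.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $H=\lceil\log_2m\rceil$ and $\Lambda=\log(nm/\beta)$. Pad $U$ to size $2^H$ with worthless goods. For every dyadic interval $I$, agent $i$ publishes $w_i(I)=v_i(I)+\xi_{iI}$, with independent Laplace noise of scale $(H+1)/\eps_0$. Each good lies in $H+1$ intervals, so the messages are $\eps_0$-DP. Except with probability $\beta/(4k)$, all noises are at most $b=C\Lambda^2/\eps_0$ in absolute value. Fix such noises.

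The coordinator starts from $x=\alpha\one$ and visits the levels from the root to the leaves. At each level, $x$ has a constant value $x_I$ on each interval. Call $I$ \emph{live} if $0<x_I<1$. While more than $2n$ intervals are live, their values follow a standard Brownian motion in the subspace
\[
 \sum_{I\text{ live}}w_i(I)\,dx_I=0\qquad\text{for all }i.
\]
A value is frozen when it reaches $0$ or $1$. Each level therefore starts with at most $4n$ live intervals.

The sum of $x_I^2$ over these intervals lies in $[0,4n]$. Its drift is the dimension of the subspace, which exceeds $n$. From any state, the level thus ends in expected time at most $4$, and within time $8$ with probability at least $1/2$. Except with probability $\beta/(4k)$, all levels end within total time $C\Lambda$.

The true error changes by $d(v_i\cdot x)=-\sum_{I\text{ live}}\xi_{iI}\,dx_I$. It is a continuous martingale whose quadratic variation grows at rate at most $4nb^2$. By the exponential martingale inequality, all $n$ errors stay below $C\sqrt n\,b\Lambda$ up to time $C\Lambda$, except with probability $\beta/(4k)$.

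Finally, round the at most $2n$ fractional goods independently and without bias. By Hoeffding's inequality, this adds at most $C\sqrt{n\Lambda}$ to every error, except with probability $\beta/(4k)$. Apply Lemma~\ref{lem:split} with $E=C\sqrt n\Lambda^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disjoint}]
Sample $W\subseteq U$ with probability proportional to
\[
 \alpha^{|W|}(1-\alpha)^{|U\setminus W|}\exp\Bigl(-\frac{\eps_0}2\sum_i|v_i(W)-\alpha v_i(U)|\Bigr).
\]
The sum has sensitivity at most one, so this exponential mechanism is $\eps_0$-DP. On a disjoint profile, the law factors over the agents. With $s=v_i(U)$, the count $v_i(W)$ has the law $\operatorname{Bin}(s,\alpha)$ reweighted by $e^{-\eps_0|x-\alpha s|/2}$. Binomial probabilities decrease on $x\ge\alpha s+1$ and increase on $x\le\alpha s-1$. Shifting both tails inward by an integer $r\ge0$ gives
\[
 \Prob\bigl[|v_i(W)-\alpha s|\ge1+r\bigr]\le e^{-\eps_0r/2}.
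\]
Take a union bound over the agents and apply Lemma~\ref{lem:split} with $E=C\log(nk/\beta)$.
\end{proof}

\section{Instances with small optimal discrepancy}
Theorem~\ref{thm:disjoint} does not extend to all profiles of discrepancy at most one.

\begin{theorem}[No instance-wise guarantee]\label{thm:instance}
Let $k=2$, let $n$ be sufficiently large, and let $m\ge n$. For every $\eps$-DP algorithm with $\eps\le1$, there is a binary profile that admits discrepancy at most one, but on which the output has discrepancy greater than $\sqrt n/32$ with probability at least $1/2$.
\end{theorem}
\begin{proof}
Choose a power of two $r\in(n/4,n/2]$. Take disjoint sets of goods $X$ and $G$, of sizes $r$ and $17r/32$. Fix a Hadamard matrix with columns indexed by $X$ and with an all-ones row. For each other row $h$, create two agents, who value the sets $\{g\in X:h_g=1\}\cup G$ and $\{g\in X:h_g=-1\}\cup G$. One more agent values a random set $R\subseteq G$, which contains each good independently with probability $p=1/32$. All other entries are zero.

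With probability $1-o(1)$, we have $|R|\le r/32$. In that case, give the sign $+1$ to all of $X$ and to $r/64$ goods of $G$, exactly $\lfloor|R|/2\rfloor$ of them in $R$. Give $-1$ to the rest of $G$. Every fixed row then sums to zero, and the discrepancy is at most one.

Now let $\sigma$ be any signing with discrepancy at most $c=\sqrt r/16$ on the fixed rows. Subtracting and adding the two rows for $h$ gives $|h\cdot\sigma_X|\le2c$ and $|\sigma(X)+2\sigma(G)|\le2c$. By Parseval's identity, $\sigma(X)^2\ge r^2-4rc^2=63r^2/64$. Hence $|\sigma(G)|\ge63r/128-c$. For large $r$, one color has at most $r/32$ goods of $G$, and the other has at least $r/2$.

Condition on the algorithm returning such a $\sigma$. By privacy, $\one_R$ has a tame law on $\{0,1\}^G$. The number of goods of $R$ in the majority color dominates $\operatorname{Bin}(r/2,p/3)$. The number in the minority color is dominated by $\operatorname{Bin}(r/32,3p)$. Since $1/6-3/32>1/20$, we get $|\sigma(R)|\ge rp/20>c$ with probability $1-o(1)$, uniformly in $\sigma$.

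Thus, with probability $1-o(1)$, the profile admits discrepancy at most one while the output has discrepancy greater than $c>\sqrt n/32$. Averaging gives the required fixed profile.
\end{proof}

\end{document}
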